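# ASYMPTOTICS OF THE MINIMAX RISK IN THE CLASSIFICATION OF A MIXTURE WITH VARYING CONCENTRATIONS AND A SINGULAR GRAM MATRIX

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** Objects from $M$ classes are classified with the help of an unlabelled sample in which the vector of concentrations takes only $m+1$ values, where $m$ is far smaller than $M$. The components are then not identifiable. We show that the Bayes error can nevertheless be approached, whatever their distributions. For random concentrations, for instance uniform on the simplex, the large-sample minimax excess error satisfies
$$R(M,m)\sim\frac{\ln M}{m}$$
if $m/\ln M\to\infty$ and $\ln^2m/\ln M\to0$. The leading constant does not depend on the law generating the concentrations, and no other concentrations of the same rank give a better order. We also find the minimax rate for finite samples.

*Mathematics Subject Classification.* Primary 62H30; Secondary 62C20, 62C12.

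## 1. Introduction

It is often easier to learn the composition of a group than the class of each of its members. A census gives the shares of occupations in a district, and a hospital reports the frequencies of diagnoses without disclosing individual records. There may be thousands of occupations or diagnoses and far fewer districts or hospitals.

Such data form a mixture with varying concentrations. Maĭboroda [3] constructed weighted estimators of its components. Ivan'ko and Maĭboroda [2] obtained exponential bounds for the error $L_N$ of the resulting empirical Bayes classifier, and Ivan'ko [1] studied the limit law of $N^{4/5}(L_N-L^*)$ for two components. Multiclass risk bounds are given in [4]. These results require a nonsingular Gram matrix of concentrations, and hence at least as many different mixtures as classes. Without this condition the components cannot be estimated.

We show that classification needs exponentially fewer mixtures. As $M\to\infty$, the excess error can be made to vanish if and only if the number of mixtures grows faster than $\ln M$. For random concentrations we find its exact asymptotics, which come from a threshold. Wherever the most probable class has posterior probability above $\ln M/m$, one can do essentially as well as the Bayes rule. Just below this level, all the probable classes may be hidden.

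The closest earlier results concern recovery of a vector from linear observations. With a specially designed matrix, the Count-Min sketch [5] estimates a probability vector with accuracy of order $\ln M/m$. Lower bounds for listing all large coordinates and for sparse approximation are given in [6, 7]. Chen, Li, Tian and Zhu [8] obtain the optimal order of the uniform error for sparse vectors and dense random matrices, and our three-stage splitting resembles theirs. A sharp threshold for sparse binary vectors and Gaussian matrices is proved in [10]. Compression of labels in a classified sample is studied in [9]. In our problem the vector is arbitrary, only one nearly maximal coordinate is requested, and the entries of the matrix need only have a finite variance.

The upper bounds use iterative hard thresholding [11], bias correction [12], complexity penalties [13], and the idea of conditional randomization [14]. The lower bounds use geometrically decreasing amplitudes as in superposition codes [15], an entropy inequality familiar for self-similar measures [16], a planted common element as in [17], and the soft covering argument [18].

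## 2. The setting of the problem

An object has characteristics $X\in\Re=\mathbf R^d$ and a class $Y\in\{1,\dots,M\}$, $M\ge2$. The priors $\lambda_k=\mathsf P\{Y=k\}>0$ are known. The conditional distributions $H=(H_1,\dots,H_M)$ of $X$ are unknown and arbitrary. Put $\mu_0=\sum_k\lambda_kH_k$. Let $\Delta$ be the simplex of probability vectors in $\mathbf R^M$, and write $p_*=\max_kp_k$. If $p(x)\in\Delta$ is the vector of posterior probabilities, then the error of a classifier $g$ exceeds the Bayes error $L^*$ by
$$L(g)-L^*=\int\bigl(p_*(x)-p_{g(x)}(x)\bigr)\,\mu_0(dx).\tag{1}$$

Given the known matrix of concentrations $W=(w_j^k)$, the learning sample consists of independent observations $\xi_j$, $j\le N$, with distributions $\sum_kw_j^kH_k$. The Gram matrix is $\Gamma_N=W^\top W/N$. A classifier $g_N$ is built from the sample, $W$, and auxiliary randomization. We put $L_N=L(g_N)$.

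The estimators of [1–3] are computed from $\Gamma_N^{-1}$. We assume instead that

- a1) the sample consists of groups $i=0,\dots,m$ of $n$ members each, $1\le m\le M$; the members of group $i$ share the concentrations $w_i^k$, and $w_0^k=\lambda_k$;
- a2) for $1\le i\le m$,
$$w_i^k=\frac{\lambda_kU_{ik}}{S_i},\qquad S_i=\sum_l\lambda_lU_{il},$$
where the $U_{ik}$ are independent positive random variables with a common known law, of mean $1$ and variance $\sigma^2\in(0,\infty)$. This law does not depend on $M$ or $m$.

Thus $N=(m+1)n$ and $\operatorname{rank}\Gamma_N\le m+1$.

**Example 2.1.** If the priors are equal and the $U_{ik}$ are exponential, then $w_1,\dots,w_m$ are independent and uniform on $\Delta$.

We may regard $U=(U_{ik})$ as known, since drawing it from its conditional law given $W$ does not change its joint law with the sample. Let $G$ be the $m\times M$ matrix with entries $(U_{ik}-1)/\sigma$, rows $G_i$ and columns $G^k$. Let $\mu_i$ be the distribution in group $i$, and put $p^A=(\lambda_kH_k(A))_{k\le M}$. Then
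$$\sigma^{-1}\bigl(S_i\mu_i(A)-\mu_0(A)\bigr)=\langle G_i,p^A\rangle.\tag{2}$$

For equal priors define
$$R(M,m)=\inf_{\{g_N\}}\ \sup_H\ \limsup_{n\to\infty}\mathsf E(L_N-L^*).$$
The expectation includes the concentrations. This is the part of the excess error that no amount of data from the given mixtures can remove.

## 3. Main results

Put $\varepsilon=\ln M/m$. Assume that $M\to\infty$ and that $m=m(M)$ satisfies

- b1) $m/\ln M\to\infty$;
- b2) $\ln^2m/\ln M\to0$.

For example, $m$ may be of order $(\ln M)^a$ with any $a>1$.

**Theorem 3.1.** *Under a1), a2), b1), and b2),*
$$R(M,m)=(1+o(1))\frac{\ln M}{m}.\tag{3}$$
*Moreover, for every $\delta>0$, all large $M$, and arbitrary priors, there are classifiers such that, for every $H$,*
$$\limsup_{n\to\infty}\mathsf E(L_N-L^*)\le\int p_*(x)\,\mathbf 1\{p_*(x)\le(1+\delta)\varepsilon\}\,\mu_0(dx)+\delta\varepsilon.\tag{4}$$

The next theorem uses none of the assumptions a1)–b2).

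**Theorem 3.2.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $1\le m\le M/\ln^2M$, and let the priors be equal. Let $W$ be any matrix of concentrations, nonrandom or with a law not depending on $H$, such that $\operatorname{rank}\Gamma_N\le m$. Then, for every $N$ and every classifier,*
$$\sup_H\mathsf E(L_N-L^*)\ge c\min\Bigl\{1,\frac{\ln(M/m)}{m}\Bigr\}.$$

For a partition $\mathcal P$ of $\Re$ into $K$ measurable cells, let $L^*_{\mathcal P}$ be the least error of a classifier that is constant on the cells.

**Theorem 3.3.** *Under a1) and a2), there is a classifier, computed from the cell counts in $O(KmM)$ operations, such that for every $H$*
$$\mathsf EL_N-L^*_{\mathcal P}\le C\left(\frac{\ln M}{m}+\sqrt{\frac{K\ln M}{N}}\right).\tag{5}$$
*Conversely, fix $\delta>0$. Let the priors be equal, $M$ be large, $m\le M^{1-\delta}$, and $K\ge37M\ln M$. Then for every classifier there are distributions $H_k$ on $K$ given points such that*
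$$\mathsf E(L_N-L^*)\ge c_\delta\min\left\{1,\frac{\ln M}{m}+\sqrt{\frac{K\ln M}{N}}\right\}.\tag{6}$$
*Here $C$ depends only on the law of $U_{11}$, and $c_\delta>0$ depends only on this law and $\delta$.*

**Corollary 3.1.** *Under a1) and a2), $R(M,m)\to0$ as $M\to\infty$ if and only if $m/\ln M\to\infty$. In the whole range $m\le M^{1-\delta}$, the order of $R(M,m)$ is $\min\{1,\ln M/m\}$.*

*Remark 3.1.* By (5) and (6), mixtures beyond the first $\sqrt{N\ln M/K}$ do not improve the rate. If $N/K$ is polylogarithmic in $M$, so is this number.

*Remark 3.2.* The upper bounds hold for each $H$, on average over the concentrations. They do not say that one matrix $W$ serves all $H$ at once; see [8] for this distinction in sparse recovery. The constant $1$ in (3) is proved under a2), and the classifier attaining it uses an exhaustive search. Among all designs, only the order is shown to be optimal.

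## 4. Finding the largest coordinate from linear observations

By (1) and (2), at each point we must choose a nearly maximal coordinate of $p$ from $G$ and $y=Gp$. A possibly randomized rule $\hat k$ for doing so is called a *decoder*.

Below, $\|\cdot\|$ is the Euclidean norm and $\|q\|_0$ is the number of nonzero coordinates of $q$. The letter $\varsigma$, with or without indices, denotes standard normal variables or vectors, independent of everything else. We use the fact that the total variation distance between the laws of $a+s\varsigma$ and $a'+s\varsigma$ is at most $\|a-a'\|/s$.

A *score* is a bounded function $\phi$ with $\mathsf E\phi(G_{11})=0$ and $\mathsf E\phi(G_{11})G_{11}=1$. Truncating, centering and rescaling the identity gives scores with $\mathsf E\phi^2(G_{11})$ arbitrarily close to $1$.

In the first two lemmas the score is fixed, $p$ is any nonnegative vector, $t=\sum_kp_k$, and
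$$y_i=\langle G_i,p\rangle+\zeta_i.$$
The pairs $(G_i,\zeta_i)$ are independent, $\mathsf E(\zeta_i\mid G_i)$ is constant, and $\mathsf E\zeta_i^2\le s^2$. For a set $I$ of rows put
$$T_I(q)_k=q_k+\frac1{|I|}\sum_{i\in I}\phi(G_{ik})\bigl(y_i-\langle G_i,q\rangle\bigr).$$

**Lemma 4.1.** *For nonrandom $q$ and nonempty $\Lambda\subset\{1,\dots,M\}$,*
$$\mathsf E\max_{k\in\Lambda}|T_I(q)_k-p_k|^2\le C_0\frac{\ln(2|\Lambda|)}{|I|}\bigl(\|q-p\|^2+s^2\bigr).$$

*Proof.* The residuals $r_i=y_i-\langle G_i,q\rangle$ satisfy $\mathsf E\phi(G_{ik})r_i=p_k-q_k$ and $\mathsf Er_i^2\le\|q-p\|^2+s^2$. Symmetrize with independent signs. Given the data, each signed sum is sub-Gaussian with variance parameter $v=\|\phi\|_\infty^2\sum_{i\in I}r_i^2$. The mean of the largest of $|\Lambda|$ such squared sums is at most $Cv\ln(2|\Lambda|)$. ☐

**Lemma 4.2.** *In $O(mM)$ operations, without knowing $t$ or $s$, one can compute vectors $q$ and $\tilde p$ such that*
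$$\mathsf E\|q-p\|^2\le C(\varepsilon t^2+s^2),\qquad\mathsf E\|\tilde p-p\|_\infty^2\le C\varepsilon(\varepsilon t^2+s^2).$$

*Proof.* Let $v^{[j]}$ be the vector obtained from $v$ by keeping its $j$ largest coordinates, and put $a=\|v-p\|_\infty$. Some retained index $l$ has $p_l\le t/j$. Hence
$$p_k\le t/j+2a\quad\text{for every discarded }k,\tag{7}$$
and
$$\|v^{[j]}-p\|^2\le ja^2+t(t/j+2a)\le2ja^2+2t^2/j.$$

Take disjoint sets of rows $I_1,\dots,I_h$ with $|I_r|=\lceil8C_02^r\ln(2M)\rceil$, where $C_0\ge1$. Let $h\ge0$ be maximal subject to using at most $m/2$ rows, so that $2^{-h}\le C\varepsilon$. Put $q^0=0$ and $q^r=T_{I_r}(q^{r-1})^{[2^r]}$. By Lemma 4.1, the numbers $D_r=\mathsf E\|q^r-p\|^2$ satisfy
$$D_0\le t^2,\qquad D_r\le(D_{r-1}+s^2)/4+2^{1-r}t^2.$$
Induction gives $D_r\le2^{2-r}t^2+s^2$. Take $q=q^h$ and $\tilde p=T_I(q)$, where $I$ is the set of unused rows. ☐

From here through Theorem 4.1 we assume b1) and b2), and take $p\in\Delta$ and $y=Gp$.

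Fix $B\ge1$ and $0<\eta<1/10$, and add artificial noise:
$$z=y+\eta\sqrt\varepsilon\,\varsigma.$$
Let $\mathcal Q$ be the set of vectors with coordinates in $m^{-2}\mathbf Z\cap[0,B\varepsilon]$ and with at most $J=\lceil\varepsilon^{-1}\ln(1+B/\eta^2)\rceil$ nonzero coordinates. For a set $I$ of $\ell\ge(1-\eta)m$ rows, write $\|v\|_I^2=\ell^{-1}\sum_{i\in I}v_i^2$. Let $\hat q$ minimize
$$F(q)=\ln\|z-Gq\|_I+\alpha\|q\|_0,\qquad\alpha=(1+3\eta)\varepsilon,$$
over $\mathcal Q$, with ties broken by a fixed order.

**Lemma 4.3.** *There is an absolute constant $C$ such that, uniformly over $p$ with $p_*\le B\varepsilon$,*
$$\mathsf P\bigl\{\|\hat q-p\|^2\le(1/2+C\eta)\varepsilon\bigr\}\to1.$$

*Proof.* Let $\mathcal H=\{k\colon p_k\ge m^{-2}\}$. For any vector $v$, let $v'$ and $v''$ be its restrictions to $\mathcal H$ and to the complement of $\mathcal H$. Then $|\mathcal H|\le m^2$ and $\|p''\|\le1/m$. Since $J\ln m=o(m)$, the vectors $q\in\mathcal Q$ have $e^{o(m)}$ possible parts $q'$. They have at most $M^je^{o(m)}$ possible parts $q''$ with $\|q''\|_0=j$. Put
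$$r=G(p'-q')+\eta\sqrt\varepsilon\,\varsigma,\qquad\tau^2=\tau(q')^2=\|p'-q'\|^2+\eta^2\varepsilon.$$

*Step 1: a lower bound for $F$.* The variables $r_i/\tau$ are independent and identically distributed, with variance $1$. We have $\eta^2\varepsilon\le\tau^2=O(\varepsilon)$ and $\|p'-q'\|_\infty\le B\varepsilon$. By the Lindeberg theorem, $r_i/\tau$ is asymptotically standard normal. Its normal summand has variance bounded away from zero, so the characteristic functions have an integrable majorant. Its density therefore converges to the normal density, uniformly in the argument, $p$, and $q$.

Put $\gamma=\eta^3/B^2$ and choose $b$ with $\mathsf E\min(\varsigma^2,b)>1-\gamma/2$. For large $M$ the density of $r_i/\tau$ is at most $(2\pi)^{-1/2}\exp(\gamma-\min(x^2,b)/2)$. By the Hoeffding inequality, the event
$$\Omega(q')=\Bigl\{\ell^{-1}\sum_{i\in I}\min(r_i^2/\tau^2,b)\ge1-\gamma\Bigr\}$$
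fails with probability at most $e^{-cm}$. Thus, with probability tending to one, it holds for all $q'$.

On $\Omega(q')$ the joint density of $(r_i/\tau)_{i\in I}$ is at most $(2\pi e)^{-\ell/2}e^{3\gamma\ell/2}$. A ball of radius $u\sqrt\ell$ in $\mathbf R^\ell$ has volume at most $(2\pi eu^2)^{\ell/2}$. Also $z-Gq=r-G(q''-p'')$, and the two terms are independent. Hence
$$\mathsf P\bigl(\Omega(q')\cap\{\|z-Gq\|_I\le\tau u\}\bigr)\le(e^{3\gamma/2}u)^\ell.$$
Take $u=e^{-2\gamma}M^{-\|q''\|_0/\ell}$ and sum over $q$. The sum tends to zero. Since $\ln M/\ell\le(1+2\eta)\varepsilon$, with probability tending to one
$$F(q)\ge F_0(q')+\eta\varepsilon\|q''\|_0-2\gamma\quad\text{for all }q\in\mathcal Q,\tag{8}$$
where $F_0(v)=\ln\tau(v)+\alpha\|v\|_0$.

*Step 2: $\hat q'$ nearly minimizes $F_0$.* The minimum of $F_0$ over all vectors supported in $\mathcal H$ is attained at a restriction of $p$. Comparison with $F_0(0)$, using $\|p\|^2\le B\varepsilon$, shows that this restriction has at most $J$ nonzero coordinates. Rounding it down gives $q^\circ\in\mathcal Q$ with $F_0(q^\circ)=\min F_0+o(1)$.

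The variables $r_i^2/\tau^2$ converge in law to $\varsigma^2$ and have mean $1$, so they are uniformly integrable. The law of large numbers and $\mathsf E\|Gp''\|_I^2\le m^{-2}=o(\varepsilon)$ give $F(q^\circ)-F_0(q^\circ)\to0$ in probability. By (8), with probability tending to one,
$$F_0(\hat q')+\eta\varepsilon\|\hat q''\|_0\le\min F_0+3\gamma.\tag{9}$$
In particular, $\|\hat q''\|^2\le3\gamma B^2\varepsilon/\eta=3\eta^2\varepsilon$.

*Step 3: use of the constraint $\sum_kp_k=1$.* Let $x_1\ge x_2\ge\cdots$ be the positive coordinates of $p'$ outside the support of $\hat q'$. Compare $\hat q'$ with the restriction of $p$ to this support together with the positions of $x_1,\dots,x_j$. With $a=e^{-3\gamma}\tau(\hat q')$ and $\rho=e^{-\alpha}$, inequality (9) gives
$$\sum_{i>j}x_i^2\ge(a^2\rho^{2j}-\eta^2\varepsilon)_+,\qquad j\ge0.$$
Write the right-hand side as $\sum_{i>j}u_i^2$ with $u_i\ge0$. The $u_i$ vanish beyond the last $x_i$. Since $1/x_i$ is nondecreasing, summation by parts yields
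$$\sum x_i=\sum\frac{x_i^2}{x_i}\ge\sum\frac{u_i^2}{x_i}\ge\sum(2u_i-x_i).$$
Thus $\sum u_i\le\sum x_i\le1$.

As long as $a\rho^i\ge\eta\sqrt\varepsilon$, we have $u_i=a\rho^{i-1}\sqrt{1-\rho^2}$. Summing these terms gives
$$a-\frac{\eta\sqrt\varepsilon}{\rho}\le\sqrt{\frac{1-\rho}{1+\rho}}\le\sqrt{\frac\alpha2}.$$
Consequently $\|\hat q-p\|\le\tau(\hat q')+\|\hat q''\|+1/m\le(1+C\eta)\sqrt{\varepsilon/2}$. ☐

Let $k_*$ be the first index with $p_{k_*}=p_*$.

**Lemma 4.4.** *For fixed $\delta>0$ and $B\ge1$, one can construct from $(G,y)$ a random list $\Lambda$ of at most $m^2$ indices such that $\mathsf P\{k_*\in\Lambda\}\to1$, uniformly over $p$ with $(1+\delta)\varepsilon\le p_*\le B\varepsilon$.*

*Proof.* Take $\eta$ small compared with $\delta$, and a score with $\mathsf E\phi^2(G_{11})\le1+\eta$. Divide the rows into $\lceil2/\eta\rceil$ nearly equal parts $I_b$. Let $\hat q^b$ be the estimator of Lemma 4.3 computed from the rows outside $I_b$, and put $\hat r_i=z_i-\langle G_i,\hat q^b\rangle$ for $i\in I_b$. Let $\psi(x)$ be the point of $[-\varepsilon^{1/4},\varepsilon^{1/4}]$ nearest to $x$, and put
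$$Z_k=\prod_{i=1}^m\bigl(1+2\phi(G_{ik})\psi(\hat r_i)\bigr).$$
The factors are positive for large $M$. The list consists of the supports of all the $\hat q^b$ and all $k$ with $Z_k\ge M$. If it has more than $m^2$ elements, we replace it by the empty list.

*The list is short.* Define $Z_k^\circ$ like $Z_k$, but with every minimization restricted to $q_k=0$. If $k$ lies in none of the supports, then $Z_k^\circ=Z_k$. The residuals in $Z_k^\circ$ are functions of $z$ and of the columns other than $G^k$. If $z$ is replaced by $z-p_kG^k$, they become independent of $G^k$, and the product has mean $1$. Given $G$, this replacement changes the law of $z$ by at most $p_k\|G^k\|/(\eta\sqrt\varepsilon)$ in total variation. Hence
$$\mathsf P\{Z_k^\circ\ge M\}\le1/M+p_km/\eta.$$
Summing over $k$, we see that the expected length of the original list is $O(m)$. It is therefore discarded with probability $O(1/m)$.

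*The list contains $k=k_*$.* Condition on the rows outside $I_b$. Suppose that $\hat q^b_k=0$ and that $\hat q^b$ satisfies the bound of Lemma 4.3. For $i\in I_b$ we then have $\hat r_i=p_*G_{ik}+r_i'$. Here $r_i'$ is centered, independent of $G_{ik}$, and has variance at most $(1/2+C\eta)\varepsilon$.

The quotient $(\psi(\hat r_i)-\psi(r_i'))/p_*$ is bounded in absolute value by $|G_{ik}|$, and it equals $G_{ik}$ with probability tending to one. So the independent variables $V_i=2\phi(G_{ik})\psi(\hat r_i)$ satisfy
$$\mathsf EV_i=(2+o(1))p_*,\qquad\mathsf EV_i^2\le(2+C\eta+o(1))\varepsilon,\qquad|V_i|=O(\varepsilon^{1/4}),$$
with an absolute constant $C$. It follows that, for small $\eta$ and large $M$,
$$\mathsf E\ln(1+V_i)\ge2p_*-(1+C\eta+o(1))\varepsilon\ge(1+\delta)\varepsilon.$$
The variance of $\ln(1+V_i)$ is $O(\varepsilon)$. By the Chebyshev inequality, $\sum_{i\in I_b}\ln(1+V_i)\ge\varepsilon|I_b|$ with conditional probability $1-O(1/\ln M)$.

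The number of parts is fixed. Hence, with probability tending to one, either $k$ lies in one of the supports or $\ln Z_k\ge\varepsilon m=\ln M$. ☐

**Theorem 4.1.** *For every $\delta>0$ and all large $M$, there is a decoder such that $\mathsf E(p_*-p_{\hat k})\le\delta\varepsilon$ whenever $p_*\ge(1+\delta)\varepsilon$.*

*Proof.* Choose $\beta\in(0,1/2)$ with $(1+\delta/2)/(1-2\beta)\le1+\delta$. Split the rows into $I_1,I_2,I_3$ with $|I_1|=|I_3|=\lfloor\beta m\rfloor$. From $I_1$ compute the vectors $q$ and $\tilde p$ of Lemma 4.2. From $I_2$ compute the list of Lemma 4.4, with $|I_2|$ in place of $m$ and with parameters $\delta/2$ and $B$. Let $\Lambda$ be this list together with the indices of the $m$ largest coordinates of $\tilde p$. Let $\hat k$ maximize $T_{I_3}(q)_k$ over $\Lambda$.

By Lemma 4.1,
$$\mathsf E\Bigl(\max_{k\in\Lambda}p_k-p_{\hat k}\Bigr)\le C_\beta\sqrt{\varepsilon\ln m/m}=o(\varepsilon).$$
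It remains to bound $p_*\mathsf P\{k_*\notin\Lambda\}$. By (7), $k_*\notin\Lambda$ implies $p_*\le1/m+2\|\tilde p-p\|_\infty$. The Markov inequality gives
$$p_*\mathsf P\{k_*\notin\Lambda\}\le C_\beta\varepsilon^2/p_*,$$
where $C_\beta$ does not depend on $B$. Choose $B$ so that this is at most $\delta\varepsilon/2$ for $p_*\ge B\varepsilon$. For $p_*\le B\varepsilon$, Lemma 4.4 gives the bound $o(\varepsilon)$. ☐

We turn to lower bounds. Let $\mathsf I$ denote mutual information, $\mathsf h$ differential entropy, and $e_k$ the coordinate vectors.

**Lemma 4.5.** *Let $V_1,V_2,\dots$ be independent identically distributed square integrable vectors in $\mathbf R^m$, and let $0<\rho<1$. Then $Z=\sum_{j\ge1}\rho^{j-1}V_j$ satisfies $\mathsf I(V_1;Z)\le m\ln(1/\rho)$.*

*Proof.* Write $Z=V_1+\rho Z'$, where $Z'$ is a copy of $Z$ independent of $V_1$. Adding independent noise does not decrease entropy. Hence, for $s>0$,
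$$\mathsf I(V_1;Z+s\varsigma)=\mathsf h(Z+s\varsigma)-\mathsf h(\rho Z'+s\varsigma)\le\mathsf h(Z+s\varsigma)-\mathsf h\bigl(\rho(Z'+s\varsigma)\bigr)=m\ln(1/\rho).$$
Let $s\to0$ and use the lower semicontinuity of mutual information. ☐

Call a random vector $p\in\Delta$ *balanced* if $\mathsf Ep_k=1/M$ for all $k$. Such vectors are always taken independent of the observation matrix.

**Theorem 4.2.** *For large $M$ and $m\le M/\ln^2M$, put $D=\ln(M/m)$ and $\theta=\min\{1/2,D/(136m)\}$. There is a balanced $p$ such that, for every matrix $W$ of rank at most $m$, every decoder based on $(W,Wp)$ satisfies $\mathsf E(p_*-p_{\hat k})\ge\theta/4$.*

*Proof.* Put $r=\lceil16\ln M/D\rceil\le17\ln M/D$. Let $\kappa$ and $\kappa_{s,j}$ be independent and uniform on $\{1,\dots,M\}$, and define
$$p^s=\theta e_\kappa+\sum_{j\ge2}\theta(1-\theta)^{j-1}e_{\kappa_{s,j}},\qquad p=\frac1r\sum_{s=1}^rp^s=\theta e_\kappa+v.$$
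The vectors $Wp^s$ are independent given $\kappa$ and lie in a space of dimension at most $m$. By Lemma 4.5,
$$\mathsf I(\kappa;Wp)\le\sum_s\mathsf I(\kappa;Wp^s)\le rm\ln\frac1{1-\theta}\le2rm\theta\le\frac{\ln M}4.$$
The Fano inequality gives $\mathsf P\{\hat k=\kappa\}\le1/2$.

Put $x=\theta M/r$. Since $e^{D/2}\ge\ln M$ and $D\to\infty$, both possible values of $\theta$ give $x\ge e^{D/2}$ for large $M$. Each $rv_k/\theta$ is a sum of independent variables in $[0,1]$ with total mean at most $1/x$. Hence $\mathsf Ex^{rv_k/\theta}\le e$, and the Jensen inequality gives
$$\mathsf E\max_kv_k\le\frac\theta r\cdot\frac{1+\ln M}{\ln x}\le\frac\theta4.$$
It remains to note that $p_*-p_{\hat k}\ge\theta\mathbf 1\{\hat k\ne\kappa\}-\max_kv_k$. ☐

**Theorem 4.3.** *Assume b1) and b2), and fix $\delta\in(0,1)$. There is a balanced $p$ with $p_*=(1-\delta+o(1))\varepsilon$ such that $\mathsf Ep_{\hat k}=o(\varepsilon)$, uniformly over decoders based on $(G,Gp)$.*

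*Proof.* Put $\rho=e^{-(1-\delta)\varepsilon}$, $\theta=1-\rho$, $h=m^2$, and $M_1=\lfloor M/(2h)\rfloor$. Take disjoint blocks $B_1,\dots,B_h$ of $M_1$ classes each, and further distinct classes $k_l,k_l'$, $l\le m^4$. Choose $\kappa_j$ uniformly from $B_j$, independently, and put
$$p=c\Bigl[\theta\sum_{j\le h}\rho^{j-1}e_{\kappa_j}+m^{-5}\sum_{l\le m^4}\bigl((1+\varsigma_l/m)e_{k_l}+(1-\varsigma_l/m)e_{k_l'}\bigr)\Bigr].$$
Here $c=(1-\rho^h+2/m)^{-1}\to1$. If some $|\varsigma_l|>m$, replace all the $\varsigma_l$ by zero; this has probability $o(1)$. A uniform random permutation of the classes makes $p$ balanced. We reveal the permutation to the decoder and omit it from the notation.

Since $p_{\hat k}\le p_*=c\theta$, changes of size $o(1)$ in total variation are negligible. So are the coordinates $k_l,k_l'$, which are $O(m^{-5})$.

*Step 1: reduction to a stationary recursion.* Let $D$ be the matrix with columns $G^{k_l}-G^{k_l'}$. Up to known terms and the factor $c$, the observation is
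$$\theta\sum_{j\le h}\rho^{j-1}G^{\kappa_j}+m^{-6}D\varsigma.$$
Each diagonal entry of $DD^\top$ is a sum of $m^4$ independent nonnegative variables with a fixed law of mean $2$. It exceeds $m^4$ except with exponentially small probability. The squared Frobenius norm of the off-diagonal part has mean at most $4m^6$. Hence the least eigenvalue of $DD^\top$ is at least $1$ with probability tending to one.

On this event the observation can be simulated by adding independent normal noise to
$$\sum_{j\le h}\rho^{j-1}(\theta G^{\kappa_j}+\nu\varsigma_j),\qquad\nu=m^{-7},\tag{10}$$
where the $\varsigma_j$ are new standard normal vectors.

Let $Q$ be the law of the scalar $\sum_{j\ge1}\rho^{j-1}(\theta g_j+\nu\varsigma_j')$, where the $g_j$ are independent copies of $G_{11}$. It is centered, has variance at most $1$, and has a positive density $f$. Let $Z_{h+1}$ be an independent vector with law $Q^{\otimes m}$. Adding $\rho^hZ_{h+1}$ to (10) changes its joint law with $G$ and the $\kappa_j$ by at most $\rho^h\sqrt m/\nu=o(1)$. Thus we may assume that the decoder sees $G$ and $Z_1$, where
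$$Z_j=\theta G^{\kappa_j}+\nu\varsigma_j+\rho Z_{j+1},\qquad j=h,\dots,1.\tag{11}$$

*Step 2: the information in one step.* Consider the scalar channel $Z=\theta g+\nu\varsigma+\rho Z'$, where $g$ is distributed as $G_{11}$ and $Z'$ is independent with law $Q$. Then $Z$ also has law $Q$. Let $\varphi\le1/\nu$ be the density of $\nu\varsigma+\rho Z'$, and put
$$\iota=\ln\frac{\varphi(Z-\theta g)}{f(Z)}.$$
Lemma 4.5 and data processing give $\mathsf E\iota\le(1-\delta)\varepsilon$. Also $\mathsf Ee^{-\iota}=1$. The Cauchy–Schwarz inequality with the weight $1+x^2$ gives
$$\mathsf Ee^{\iota/2}\le\nu^{-1/2}\int\sqrt f\le\sqrt{2\pi/\nu}\le m^4.$$

Put $b=\sqrt{\ln M}$. For $x\le b$ we have $x^2\le(2+b)(e^{-x}-1+x)$, and the last factor increases for $x\ge0$. Therefore $\mathsf E\min(\iota,b)^2\le(2+b)\mathsf E\iota\le3b\varepsilon$.

The Bernstein inequality states that independent variables $V_i\le b$ satisfy
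$$\mathsf P\Bigl\{\sum(V_i-\mathsf EV_i)\ge u\Bigr\}\le\exp\Bigl(-\frac{u^2}{2\sum\mathsf EV_i^2+2bu/3}\Bigr).$$
Apply it to $\min(\iota_i,b)$, where the $\iota_i$ are independent copies of $\iota$. With $T=M^{1-\delta/2}$ and an absolute $c_1>0$, we get
$$\omega_0:=\mathsf P\Bigl\{\sum_{i\le m}\iota_i>\ln T\Bigr\}\le m^5e^{-b/2}+e^{-c_1\delta^2b}.$$
By b2), $\omega:=\omega_0+\sqrt{T/M_1}$ tends to zero faster than any power of $1/m$.

*Step 3: each step hides its block.* Suppose that $Z_{j+1}$ has law $Q^{\otimes m}$ and is independent of $G$. Let $\mathsf P_0$ be the law under which $Z_j$ has the same two properties. The density of the true law of $(G,Z_j)$ with respect to $\mathsf P_0$ is $M_1^{-1}\sum_{k\in B_j}\Lambda_k$, where
$$\Lambda_k=\prod_{i\le m}\frac{\varphi(Z_{j,i}-\theta G_{ik})}{f(Z_{j,i})}.$$
Under $\mathsf P_0$ and given $Z_j$, the $\Lambda_k$ are independent with mean $1$. The part $\Lambda_k\mathbf 1\{\Lambda_k>T\}$ has unconditional mean $\omega_0$. The average of the remaining parts has conditional variance at most $T/M_1$. So the true law is within $\omega$ of $\mathsf P_0$ in total variation. The same splitting shows that any rule based on $(G,Z_j)$ finds $\kappa_j$ with probability at most
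$$M_1^{-1}\mathsf E_0\max_{k\in B_j}\Lambda_k\le T/M_1+\omega_0\le\omega.$$

Backward induction in (11) now shows that, for every $j$, the law of $(G,Z_{j+1})$ is within $h\omega$ of the product law. Given $(G,Z_j)$, the vector $Z_1$ carries no further information about $\kappa_j$. Hence $\mathsf P\{\hat k=\kappa_j\}\le(h+1)\omega$ for every $j$, and
$$\sum_j\theta\rho^{j-1}\mathsf P\{\hat k=\kappa_j\}\le(h+1)\omega=o(\varepsilon).\qquad\square$$

## 5. Proof of the main results

We first turn a balanced vector into a classification problem.

**Lemma 5.1.** *Let the priors be equal and let $p$ be balanced. Suppose that every decoder based on $(W,Wp)$ satisfies $\mathsf E(p_*-p_{\hat k})\ge r$. If $0<\beta\le1/2$ and $K\ge9\beta^{-2}M\ln M$, then there is a random $H$ on $K+1$ points such that every classifier satisfies*
$$\mathsf E(L_N-L^*)\ge(1-\beta)r-M^{-2}.$$
*This $H$ is independent of $W$, and its law does not depend on $N$.*

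*Proof.* Label the points $0,\dots,K$, and let $p^1,\dots,p^K$ be independent copies of $p$. Put
$$H_k(\{x\})=(1-\beta)Mp_k^x/K,\qquad1\le x\le K,\tag{12}$$
and place the remaining mass of $H_k$ at $0$. By the Chernoff inequality, some remainder is negative with probability at most $Me^{-\beta^2K/(3M)}\le M^{-2}$. On this event define $H$ arbitrarily.

Outside this event, each point $x\ge1$ has $\mu_0$-mass $(1-\beta)/K$ and posterior vector $p^x$, and the sample can be simulated from $W,Wp^1,\dots,Wp^K$. Extend the simulation arbitrarily to all values of these variables. The simulated decision at $x$ is a randomized decoder based on $(W,Wp^x)$, because the other copies of $p$ are independent of $(W,p^x)$. Its mean loss is therefore at least $r$. Sum over $x$ in (1) and subtract the probability of the exceptional event. ☐

*Proof of Theorem 3.2.* Combine Theorem 4.2 with Lemma 5.1 for $\beta=1/2$. For large $M$ we have $\theta/8-M^{-2}\ge\theta/16$. ☐

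*Proof of Theorem 3.1.* For equal priors, $(W,Wp)$ is a function of $(G,Gp)$. Theorem 4.3, Lemma 5.1, and the Fatou lemma give
$$R(M,m)\ge(1-\beta)(1-\delta-o(1))\varepsilon-M^{-2}.$$
Since $\beta$ and $\delta$ are arbitrary, this is the lower bound in (3). The upper bound follows from (4), which we now prove.

Take nested partitions that generate the Borel sets and have $K_n=o(n)$ cells. Let $A_n(x)$ be the cell containing $x$, and let $\hat\mu_i$ be the empirical measure of group $i$. Put
$$\hat y_i(x)=\frac1\sigma\Bigl(S_i\frac{\hat\mu_i(A_n(x))}{\hat\mu_0(A_n(x))}-1\Bigr),$$
with the value zero if the denominator vanishes. We have $\sum_A\mathsf E|\hat\mu_i(A)-\mu_i(A)|\le\sqrt{K_n/n}$, where the sum is over the cells. Together with (2) and martingale convergence, this gives $\hat y(X)\to Gp(X)$ in probability. The same holds for the Euclidean projection $\bar y(X)$ of $\hat y(X)$ onto $G\Delta$.

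The decoder may be discontinuous, so we smooth it. Let $\pi$ be an independent uniform point of $\Delta$, and let $\hat k$ be the decoder of Theorem 4.1 for $\delta/2$. Define
$$g_N(x)=\hat k\bigl(G,\ (1-\varepsilon^2)\bar y(x)+\varepsilon^2G\pi\bigr).$$
Given $G$, the vector $G\pi$ has a density on the affine hull of $G\Delta$. Its translations parallel to this hull are continuous in total variation. Hence, in the limit $n\to\infty$, the decoder acts on $Gp^\circ$, where $p^\circ=(1-\varepsilon^2)p(X)+\varepsilon^2\pi$ is independent of $G$.

If $p_*(X)>(1+\delta)\varepsilon$ and $M$ is large, then $p^\circ_*\ge(1+\delta/2)\varepsilon$, and the conditional mean loss is at most $\delta\varepsilon/2+2\varepsilon^2\le\delta\varepsilon$. Otherwise the loss is at most $p_*(X)$. This proves (4). ☐

*Proof of Theorem 3.3.* For a cell $A$ put $y_i=\sigma^{-1}(S_i\hat\mu_i(A)-\hat\mu_0(A))$ and $t=\mu_0(A)$. Note that
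$$\mathsf ES_i^2\mu_i(A)=\mathsf E\,S_i\sum_kU_{ik}p_k^A\le(1+\sigma^2)t.$$
By (2), conditionally on group $0$, Lemma 4.2 applies to $p^A$ with
$$s^2=\sigma^{-2}\bigl((1+\sigma^2)t/n+(\hat\mu_0(A)-t)^2\bigr),\qquad\mathsf Es^2\le Ct/n.$$
Assign to $A$ the class maximizing $\tilde p_k$. The contribution of $A$ to $\mathsf EL_N-L^*_{\mathcal P}$ is at most
$$2\mathsf E\|\tilde p-p^A\|_\infty\le C\bigl(\varepsilon t+\sqrt{t\ln M/N}\bigr).$$
Summing over the cells and using $\sum_A\sqrt{\mu_0(A)}\le\sqrt K$ gives (5).

For (6) it suffices to obtain each of the two terms separately. We relabel the number of points as $K+1$, so that $K\ge36M\ln M$. Theorem 4.2 for rank $m+1$ and Lemma 5.1 give the lower bound $c_\delta\min\{1,\varepsilon\}$.

For the second term, use (12) with $\beta=1/2$ and
$$p^x=(1-\theta)(1/M,\dots,1/M)+\theta e_{\kappa_x},\qquad\theta\le1/4,$$
where the $\kappa_x$ are independent and uniform. Fix $x$, and condition on $W$ and on the other indices. With probability at least $1/2$, no class occurs more than $2K/M-1$ times among them. In that case all the $H_k(\{0\})$ are at least $3/8$, whatever the value of $\kappa_x$.

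Compare the law of an observation from group $i$ given $\kappa_x=k$ with its average over $k$. The two laws differ only at $x$ and at $0$, by $\pm\theta(Mw_i^k-1)/(2K)$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $\theta^2(Mw_i^k-1)^2/K$. This vanishes for $i=0$. For $i\ge1$,
$$\mathsf E(Mw_i^k)^2\le4\mathsf EU_{11}^2+M^2\mathsf P\{S_i<1/2\}\le C,$$
since the last probability is exponentially small in $M$. Thus the sample carries at most $CN\theta^2/K$ information about $\kappa_x$.

Take $\theta=c\min\{1,\sqrt{K\ln M/N}\}$ with $c$ small. By the Fano inequality, $\mathsf P\{g_N(x)\ne\kappa_x\}\ge1/2$ given the above event. Summing over $x$ gives a mean excess error of at least $\theta/8$. ☐

*Proof of Corollary 3.1.* Apply (5) to the nested partitions used above. Martingale convergence gives $L^*_{\mathcal P}\to L^*$, so $R(M,m)\le C\varepsilon$. For $m\le M^{1-\delta}$, Theorem 4.2, Lemma 5.1, and the Fatou lemma give $R(M,m)\ge c_\delta\min\{1,\varepsilon\}$. In particular, $R(M,m)$ stays away from zero along any subsequence with $m=O(\ln M)$. ☐
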